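\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Sampling Threshold for Graph Signal Inference\\ with Unknown Narrowband Spectral Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph signals whose energy lies in a few frequency bands can be modeled as sparse combinations of atoms generated by Gaussian spectral kernels. We determine the exact fraction of randomly chosen nodes needed to interpolate such a signal. Suppose that a signal on $N$ nodes has about $\rho N$ active atoms and that each node is observed with probability $p$. If $p>\rho$, the kernels, the coefficients and the missing entries can all be estimated from this one signal, to any accuracy, at a noise level that does not depend on $N$. If $p<\min(\rho,1)$, interpolation fails even without noise and with known kernels and support. Random node sampling thus attains the information-dimension limit of compressed sensing, although the atoms are localized and coherent. The kernel parameters may be drawn from any density. The result holds on graphs with asymptotically continuous spectrum, such as grids and random regular graphs, and on every connected bounded-degree topology with self-loops and generic exponential weights. On bounded-degree graphs it fails for every $p<1$ once a kernel is replaced by a fixed polynomial or rational approximation. The main step shows that random submatrices of the dictionary have the largest possible numerical rank, by continuing the kernel and weight parameters into the complex domain.
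\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easurements} on a network are rarely complete. Weather stations go offline, regions fail to report case counts, and the missing values must be inferred from those that remain. Such data often have energy in several separated parts of the graph spectrum, which low-pass models miss. Kar, Turhan and Vural \cite{KTV} therefore model a graph signal as a sparse combination of atoms generated by a few Gaussian kernels in the frequency domain. They learn the kernels and the coefficients from signals with randomly missing entries, and they report accurate interpolation.

The basic question about this model is what fraction of the nodes has to be observed. The analysis in \cite{KTV} leaves it open, since it assumes a bound on the gap between the errors at observed and unobserved nodes. The usual tools of compressed sensing do not answer it either. On a graph of bounded degree each atom is concentrated on a bounded number of nodes, and a random mask leaves arbitrarily large holes. The smallest singular value of the sampled active atoms then tends to zero, so no restricted isometry property holds.

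In this paper we show that the answer is nevertheless given by counting unknowns. With $\rho N$ active atoms on $N$ nodes, every sampling rate $p>\rho$ suffices and no rate $p<\min(\rho,1)$ does. Above the threshold, a single noisy and incomplete signal determines the kernels, the coefficients and the missing values. Neither the locality of the atoms nor ignorance of the kernels and the support raises the required rate. The form of the kernels matters here: with fixed polynomial or rational kernels on a bounded-degree graph, an error floor remains at every $p<1$, however small $\rho$ is.

The difficulty is to bound almost all singular values of a random submatrix of the dictionary from below, uniformly in $N$. Minors are holomorphic in the model parameters. A lower bound $e^{-O(N)}$ for a minor at one \emph{complex} parameter value therefore gives such a bound at most real values. At imaginary parameters the Gaussian kernels become unitary chirps, which spread out if the graph has continuous spectrum, and the rank can then be computed by free probability. For graphs that may have localized eigenvectors we also continue the bandwidth of the edge weights. This gives the edges independent phases and lets us cut the graph into finite pieces, where the problem is algebraic.

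Section \ref{sec_rel} reviews earlier work. Section \ref{sec_model} defines the model and Section \ref{sec_method} the estimator. Section \ref{sec_theory} states the results, Section \ref{sec_ex} gives examples, and Section \ref{sec_concl} concludes. The proofs are in the appendices.

\section{Related Work}
\label{sec_rel}

Dictionaries generated by spectral kernels go back to graph wavelets \cite{HVG}. Polynomial kernels are learnt from data in \cite{TSF}, and Gaussian kernels are learnt from incomplete data in \cite{KTV}. Random sampling is well understood for signals in a known $k$-dimensional spectral subspace, where $O(k\log k)$ samples from an adapted distribution suffice \cite{Puy}.

For signals obtained by filtering a sparse input, recovery algorithms are developed in \cite{MR}, and guarantees for blind recovery from fully observed outputs are given in \cite{Seg,YM}. The closest sampling theorem we know is that of Lai, Chai and Xu \cite{LCX}. For one known filter $H$ and a $k$-sparse input, it requires at least on the order of $\mu^2k\log N$ uniform samples, where $\mu$ bounds the entries of both $H$ and $NH^{-1}$. A positive definite filter has $H_{vv}(H^{-1})_{vv}\ge1$, so $\mu^2\ge N$. For Gaussian kernels that condition therefore asks for more samples than there are nodes.

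In compressed sensing, Wu and Verd\'u \cite{WV} identified the information dimension as the optimal measurement rate and showed that dense random matrices attain it. Spatially coupled matrices attain it with an efficient decoder \cite{DJM}. These matrices have on the order of $N^2$ independent entries, whereas our dictionary has only $2J$ random parameters once the graph is given. Our union bound over supports follows the ideas of this literature. To our knowledge, no sharp threshold was known for node samples of a localized spectral dictionary.

The proofs also borrow from other areas. Transporting lower bounds from complex parameters by subharmonicity is an idea from the theory of Lyapunov exponents \cite{Her,SS}. Lemma \ref{lem_disp} adapts the $L^4$ argument of Fefferman and C\'ordoba \cite{Fef,Cor}. Asymptotic freeness of random coordinate projections is known for Fourier matrices and other very incoherent matrices \cite{TCSV,AF,Kun}. Lemma \ref{lem_word} is a version in which the entries may tend to zero arbitrarily slowly. Emmrich \cite{Emm} showed that a large Galois group forces the minors of an eigenvector matrix to be nonzero, and we use this idea in Lemma \ref{lem_tree}.

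\section{Graph Signal Model}
\label{sec_model}

Consider an undirected graph on $N$ nodes with nonnegative weight matrix $W$ and invertible degree matrix $\Gamma$. Its combinatorial Laplacian is $K=\Gamma-W$. Its normalized Laplacian is $L=\Gamma^{-1/2}K\Gamma^{-1/2}$, whose spectrum lies in $[0,2]$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Dictionary and Observation Model}

Fix $J\ge1$ and a compact rectangle $\Theta\subset\R\times(0,\infty)$. As in \cite{KTV}, a parameter vector $\psi=(\mu_j,s_j)_{j\le J}\in\Theta^J$ defines
\[
g_j(\lambda)=\exp\Big(-\frac{(\lambda-\mu_j)^2}{s_j^2}\Big),\qquad
D=D(\psi)=[\,g_1(L)\ \cdots\ g_J(L)\,]\in\R^{N\times JN}.
\]
The signal is $y=Dx$. The following ingredients are independent of each other and of the graph, which may itself be random.
\begin{itemize}
\item The vector $\psi$ has a probability density on $\Theta^J$.
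\item The support $T$ of $x$ contains each of the $JN$ atoms independently with probability $\rho/J$, where $0<\rho\le J$. We write $T_j$ for the set of nodes that carry an active atom of kernel $j$.
\item The amplitudes of the active atoms are independent Laplace variables with mean zero and variance one.
\item The observed set $S$ contains each node independently with probability $p\in(0,1]$.
\end{itemize}
The Laplace prior of \cite{KTV} is the case $\rho=J$, while the synthetic experiments there use sparse coefficients. We observe $S$ and
\[
\bar y=Q_0(y+\xi),\qquad \E\|\xi\|^2\le\sigma^2N,
\]
where $Q_0$ is the diagonal indicator matrix of $S$. The noise $\xi$ is otherwise arbitrary and may depend on everything else. We let $N\to\infty$ along a sequence of graphs, with $J,p,\rho$ and all densities fixed.

\subsection{Graph Model}

We assume that the graphs satisfy one of two conditions.

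\textit{Condition (A): continuous spectrum.} Let $\nu_v(B)=\|1_B(L)e_v\|^2$ be the spectral measure at node $v$. We require that
\[
\iota(h)\triangleq\limsup_{N}\frac1N\,\E\sum_v\ \sup_{B}\nu_v(B)\longrightarrow0\quad\text{as }h\to0,
\]
where $B$ ranges over intervals of length $h$.

\textit{Condition (B): generic weights.} The graphs are connected, with degrees at most a constant $\Delta$. Each edge $e$ has a length $\ell_e\ge0$ and weight $w_e=e^{-\beta\ell_e}$. In addition $W_{vv}=1$, the weight that corresponds to length zero. The bandwidth $\beta$ has a density on $(0,\infty)$ and is independent of the topology and the lengths. The lengths satisfy:
\begin{itemize}
\item[(B1)] $\lim_{R\to\infty}\limsup_N N^{-1}\E\,\#\{e:\ell_e>R\}=0$.
\item[(B2)] Call a node $(r,h)$-resonant if $|\sum_em_e\ell_e|<h$ for some nonzero integer vector $m$ with $\|m\|_1\le r$, supported on the edges within $r$ hops of the node. For every $r$, the $\limsup_N$ of the expected fraction of $(r,h)$-resonant nodes tends to zero as $h\to0$.
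\end{itemize}
Condition (B) places no restriction on the spectrum or on the eigenvectors.

\section{Proposed Method for Signal Recovery}
\label{sec_method}

\subsection{Estimation of the Kernel Parameters}

Let $\bar\nu$ be the empirical eigenvalue distribution of $L$ and let $\Sigma_\psi=\frac{\rho}{J}\sum_jg_j^2$. For $k\ge0$ put $M_k=(L/2)^k-(1-p)\diag((L/2)^k)$, so that the average of $Q_0M_kQ_0$ over $S$ is $p^2(L/2)^k$. We take for $\hat\psi$ any point of $\Theta^J$ that minimizes, to within $1/N$, the function
\begin{equation}
\label{eq_psi}
\mathcal E(\psi')=\sum_{k\ge0}2^{-k}\Big|\frac{\bar y^TM_k\bar y}{p^2N}-\int(\lambda/2)^k\,\Sigma_{\psi'}(\lambda)\,d\bar\nu(\lambda)\Big|.
\end{equation}

\subsection{Estimation of the Coefficients}

Put $k_N=\rho N+N^{2/3}$ and $\mathcal X=\{x':\|x'\|_0\le k_N,\ \|x'\|^2\le k_N\}$. We set
\begin{equation}
\label{eq_x}
\hat x\in\arg\min_{x'\in\mathcal X}\|\bar y-Q_0\tilde D(\hat\psi)x'\|^2,\qquad \hat y=D(\hat\psi)\hat x.
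\end{equation}
Here $\tilde D$ is the dictionary built from a matrix $\tilde L$, which is $L$ by default. To save computation, we allow any symmetric $\tilde L$ with spectrum in $[0,2]$ such that $\E\|\tilde L-L\|_F^2\le\sigma^2N$ and $(L,\tilde L)$ is independent of $(\psi,x,S)$.

\section{Theoretical Analysis of the Proposed Method}
\label{sec_theory}

Let $\rk_\eta X$ be the number of singular values of $X$ that exceed $\eta$. For a sequence $X=(X_N)$ of random matrices define
\[
\RR(X)=\lim_{\eta\downarrow0}\ \liminf_{N}\frac1N\,\E\rk_\eta X_N.
\]
Because of the order of the limits, $\RR$ counts only singular values that stay away from zero as the graph grows. Let $D_{S,T}$ be the submatrix of $D$ with rows $S$ and columns $T$.

\begin{theorem}
\label{thm_rank}
Under (A) or (B), for all $0<p\le1$ and $0<\rho\le J$,
\[
\RR(D_{S,T})=\min(p,\rho).
\]
\end{theorem}

The proof is in Appendix A. The value $\min(p,\rho)$ is the largest that the dimensions of $D_{S,T}$ allow, and it is the value for a normalized matrix of independent Gaussian entries. From this we derive our main result.

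\begin{theorem}
\label{thm_main}
Assume (A) or (B).
\begin{enumerate}
\item[(i)] Let $p>\rho$. For every $\varepsilon>0$ there are $\sigma>0$ and $N_0$ such that, for all $N\ge N_0$ and all noise of level $\sigma$, the estimates \eqref{eq_psi}--\eqref{eq_x} satisfy
\[
\E\Big[\|\hat\psi-\psi\|^2+\frac1N\|\hat x-x\|^2+\frac1N\|\hat y-y\|^2\Big]\le\varepsilon
\]
after a relabeling of the $J$ estimated kernels.
\item[(ii)] Let $p<\min(\rho,1)$. There is $c>0$ such that, for all large $N$, every estimator has $\E\|\hat y-y\|^2\ge cN$, even if $\xi=0$ and both $\psi$ and $T$ are revealed.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. The signal energy $\E\|y\|^2$ is of order $N$, so the theorem describes the normalized mean square error used in \cite{KTV}. Problem \eqref{eq_x} is combinatorial in general, but it becomes tractable on graphs that break into small pieces.

\begin{corollary}
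\label{cor_poly}
In the setting of Theorem \ref{thm_main}(i), suppose that for each $\delta>0$ we are given partitions of the nodes into parts of size at most $b(\delta)$, which for large $N$ cut at most $\delta N$ edges on average. Then, for each fixed $\varepsilon$, the guarantee of Theorem \ref{thm_main}(i) can be met in time polynomial in $N$.
\end{corollary}

The next statement shows that some hypotheses on the kernels and on the graph are needed. It is proved, together with the corollary, in Appendix C.

\begin{proposition}
\label{prop_floor}
Let $D$ be any $N\times JN$ dictionary independent of $(x,S)$. Suppose that, for constants $b,c_0>0$, there are at least $c_0N$ unit vectors $f_i$ with disjoint supports such that $\|f_i\|_0\le b$, $\|Df_i\|_0\le b$ and $\|Df_i\|\ge c_0$. Then the conclusion of Theorem \ref{thm_main}(ii) holds for every $p<1$ and every $\rho>0$.
\end{proposition}

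Suppose that the degrees are bounded and that $g_1$ is replaced by a ratio $q_1/q_2$ of polynomials without zeros in $[0,2]$. The proposition then applies with $f_i$ proportional to $q_2(L)e_{v_i}$, for well separated nodes $v_i$. So a fixed polynomial or rational approximation of the Gaussian, however accurate, has no threshold below $p=1$. The proposition also applies to Gaussian kernels if $L$ has on the order of $N$ eigenvectors with disjoint supports of bounded size. In a graph without self-loops, two leaves with a common neighbor support an eigenvector whatever the weights are. This is why Condition (B), which allows every connected topology, includes the loops.

\textbf{Remark 1.} A central question in \cite{KTV} is when it helps to pool signals from several graphs. Theorem \ref{thm_main} shows that pooling does not move the sampling threshold. Below it, signals with independent coefficients and masks can at best reveal $\psi$, which does not suffice. Above it, one signal on one large graph is enough. Pooling can still reduce the error on graphs of a given size, which is the regime studied in \cite{KTV}.

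\section{Examples}
\label{sec_ex}

\textit{1. Grids and regular graphs.} Suppose that unweighted graphs of bounded degree converge locally to a rooted graph whose spectral measure at the root almost surely has no atoms. Then (A) holds, because the largest mass of a closed interval of length $h$ is upper semicontinuous in the measure. This covers grids of any dimension. It also covers random $d$-regular graphs and $d$-regular graphs of growing girth, for fixed $d\ge3$ \cite{McK}.

\textit{2. Periodic graphs.} For growing tori of a $\mathbb Z^d$-periodic graph, the results give a complete dichotomy. If the infinite graph has no $\ell^2$ eigenvector, (A) holds as above and the threshold is $p=\rho$. Otherwise it has a finitely supported eigenvector \cite{Kuc}. Its translates satisfy Proposition \ref{prop_floor}, and no $p<1$ suffices.

\textit{3. Arbitrary topologies.} Any connected graphs of bounded degree satisfy (B1) and (B2) if the lengths are drawn independently from a fixed law without atoms.

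\textit{4. Sensor graphs.} Draw $N$ independent uniform points $z_v$ in a cube of volume $N$ in $\R^d$. Join each to its $k$ nearest neighbors, add the Euclidean minimum spanning tree to ensure connectivity, and use the Gaussian weights given by $\ell_{uv}=\|z_u-z_v\|^2$. The degrees are bounded and the total Euclidean length of the edges is $O(N)$ \cite{Yuk}, which gives (B1).

For (B2), note that $\sum m_{uv}\|z_u-z_v\|^2$ is a nonzero polynomial when $m\ne0$, since $\langle z_u,z_v\rangle$ has coefficient $-2m_{uv}$. By (B1) we may ignore nodes within $r$ hops of a long edge. Any other resonant node has a tuple of at most $2r$ points within bounded distance on which one of finitely many such polynomials is smaller than $h$ in modulus. The expected number of these tuples is at most the volume of the corresponding set of configurations, which tends to zero with $h$.

Corollary \ref{cor_poly} applies to these graphs and to grids: cut along a randomly shifted coarse grid, and split overfull cells into single nodes.

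\section{Conclusion}
\label{sec_concl}

For sparse signals generated by unknown Gaussian spectral kernels, the threshold for interpolation from random nodes equals the number of active atoms per node. Several questions remain open. We give no rate for the error in terms of $\sigma$, and the errors are averaged over $\psi$ and $\beta$, so exceptional parameter values are not excluded. We do not treat the critical case $p=\rho$, efficient recovery on expanders, or the threshold of the $\ell_1$-based algorithm of \cite{KTV}.

\section*{Appendix A: Proof of Theorem \ref{thm_rank}}

We use the standard inequalities
\begin{equation}
\label{eq_facts}
\rk_{\eta+\eta'}(X+Y)\le\rk_\eta X+\rk_{\eta'}Y,\quad
\rk_\eta Y\le\frac{\|Y\|_F^2}{\eta^2},\quad
\rk_{\eta\|A\|\|B\|}(AXB)\le\rk_\eta X,
\end{equation}
and four lemmas, which are proved in Appendices D--G.

\begin{lemma}
\label{lem_cont}
Let $\Omega$ be $\C^m$ or the half-plane $\{\operatorname{Re}z>0\}$. Let $X_N(z)$ be random matrices with $O(N)$ rows, holomorphic in $z\in\Omega$, whose norms are bounded on each compact set by a constant. Let $\zeta$ be a random real point of $\Omega$ with a fixed density, independent of $X_N(\cdot)$. Let $z_N$ be any tight sequence of random points of $\Omega$, possibly depending on $X_N(\cdot)$. Then $\RR(X(\zeta))\ge\RR(X(z_N))$.
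\end{lemma}

\begin{lemma}
\label{lem_disp}
Fix $L$ and $h\le1$. Let $(a,b)$ be a random point of $\R^2$ whose characteristic function vanishes outside $[-h^2,h^2]^2$, and let $V=\exp(i(aL+bL^2))$. Then $\E\sum_u|V_{uv}|^4\le C\sup_B\nu_v(B)$ for every $v$, where $B$ ranges over intervals of length $h$ and $C$ is an absolute constant.
\end{lemma}

\begin{lemma}
\label{lem_word}
Let $V_0,\dots,V_m$ be fixed $N\times N$ matrices of norm at most $1$, with entries of modulus at most $\gamma\le1$. Let $A_1,\dots,A_m$ be random diagonal matrices with centered entries of modulus at most $1$, such that the $N$ vectors $((A_1)_{aa},\dots,(A_m)_{aa})$ are independent. Then every entry of $V_0A_1V_1\cdots A_mV_m$ has $L^2$ norm at most $C_m\gamma^{2^{-m}}$.
\end{lemma}

\begin{lemma}
\label{lem_tree}
Let $K$ be the combinatorial Laplacian of a finite tree whose positive weights are algebraically independent over $\mathbb Q$. If $S,T_1,\dots,T_J$ are sets of nodes with $|S|=\sum_j|T_j|$, then
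\[
\det\big[(e^{tK})_{S,T_1}\ \ (e^{2tK})_{S,T_2}\ \cdots\ (e^{JtK})_{S,T_J}\big]\ne0\quad\text{for all large }t.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_rank}]
The upper bound holds because $\E|S|=pN$ and $\E|T|=\rho N$. For the lower bound, define for $z=(a_j,b_j)_{j\le J}\in\C^{2J}$ the block row
\[
X(z)=\big[\exp(a_jL+b_jL^2)_{S,T_j}\big]_{j\le J}.
\]
The point $\zeta=(2\mu_j/s_j^2,-1/s_j^2)_j$ has a density. The blocks of $D_{S,T}$ and $X(\zeta)$ differ by scalar factors that are bounded above and below. Lemma \ref{lem_cont} therefore gives
\begin{equation}
\label{eq_master}
\RR(D_{S,T})\ge\RR(X(z_N))\quad\text{for every tight sequence }z_N\in\C^{2J}.
\end{equation}

\textit{Case (A).} Fix $h\le1$. Draw independent pairs $(a_j,b_j)$ as in Lemma \ref{lem_disp}, for instance with Fej\'er densities. Let $U_0=I$ and $U_j=\exp(i(a_jL+b_jL^2))$. Let $Q_j$ be the indicator matrix of $T_j$, and put $P_j=U_jQ_jU_j^*$ for $0\le j\le J$. At $z=(ia_j,ib_j)_j$, the matrix $X(z)X(z)^*$, padded with zeros, equals $P_0(P_1+\dots+P_J)P_0$.

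Put $q_0=p$ and $q_j=\rho/J$ for $j\ge1$. We claim that, whenever consecutive indices among $j_1,\dots,j_m$ differ,
\begin{equation}
\label{eq_free}
\lim_{h\to0}\limsup_N\frac1N\Big|\E\tr\prod_{l=1}^m(P_{j_l}-q_{j_l}I)\Big|=0.
\end{equation}
For $m=1$ the expectation is zero. For $m\ge2$ the trace equals $\tr(V_0A_1V_1\cdots V_{m-1}A_m)$, where $A_l=Q_{j_l}-q_{j_l}I$, $V_l=U_{j_l}^*U_{j_{l+1}}$ and $V_0=U_{j_m}^*U_{j_1}$. If $j_1=j_m$, then $V_0=I$; we omit it and move $A_1$ to the end. Lemma \ref{lem_disp} applies to every remaining $V_l$, since characteristic functions of independent variables multiply.

Replace by zero each column of $V_l$ that has an entry larger than $\gamma$ in modulus. The expected fraction of such columns is asymptotically at most $C\iota(h)/\gamma^4$, and each replaced column changes the trace by at most $1$. Condition on the graph and on the pairs $(a_j,b_j)$. The trace is now that of a product as in Lemma \ref{lem_word}, times a diagonal matrix of norm at most $1$. So the $\limsup$ in \eqref{eq_free} is at most $Cm\,\iota(h)/\gamma^4+C_m\gamma^{2^{-m}}$. Letting $h\to0$ and then $\gamma\to0$ proves the claim.

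Every polynomial in the projections $P_j$ is a fixed linear combination of $I$ and the products in \eqref{eq_free}. Hence, in the same double limit, the moments of $P_0(\sum_{j\ge1}P_j)P_0$ converge to those of $\pi_0(\sum_{j\ge1}\pi_j)\pi_0$, where the $\pi_j$ are freely independent projections of traces $q_j$. The meet of two free projections of traces $q,q'$ has trace $(q+q'-1)_+$ \cite[Example 3.6.7]{VDN}. Thus the kernel projection $\kappa=\bigwedge_{j\ge1}(1-\pi_j)$ of $\sum_{j\ge1}\pi_j$ has trace $(1-\rho)_+$. The kernel projection of $\pi_0(\sum_{j\ge1}\pi_j)\pi_0$ is $(1-\pi_0)+\pi_0\wedge\kappa$, of trace $1-\min(p,\rho)$.

All spectra lie in $[0,J]$, so the convergence extends to continuous test functions. Take one between the indicators of $(4\eta^2,\infty)$ and $(\eta^2,\infty)$. By \eqref{eq_master}, $\RR(D_{S,T})$ is at least the mass that the limit law gives to $(4\eta^2,\infty)$. This tends to $\min(p,\rho)$ as $\eta\to0$.

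\medskip
\textit{Case (B).} Fix integers $n_0\ge2$ and $n\ge1$.

\textit{Step 1: reduction to a matrix with polynomial entries.} Expand $[(e^{jtL})_{S,T_j}]_j=\sum_kt^kX_k$, and note that $\|X_k\|\le\sqrt J(2J)^k/k!$. Let $Z$ be the $n\times n$ nilpotent shift and put $X^{[n]}=\sum_{k<n}Z^k\otimes X_k$. Given $\eta$, choose a diagonalizable $Z'$ so close to $Z$ that $\sum_kZ'^k\otimes X_k$ is within $\eta/2$ of $X^{[n]}$ for all graphs. Diagonalizing $Z'$ turns this sum into the direct sum of the matrices $\sum_kt_l^kX_k$, where $t_1,\dots,t_n$ are the eigenvalues of $Z'$. By \eqref{eq_facts}, there is $\eta'>0$, independent of $N$, such that
\[
\rk_\eta X^{[n]}\le n\max_l\ \rk_{\eta'}\sum_kt_l^kX_k.
\]
Applying \eqref{eq_master} at $(a_j,b_j)=(jt_l,0)$ for the maximizing $l$ gives $\RR(X^{[n]})\le n\RR(D_{S,T})$.

Now regard $K$ and $\Gamma=I+\diag(K)$ as functions of the edge weights $w$. In $X^{[n]}$, replace $L$ by $\Gamma^{-1}K=\Gamma^{-1/2}L\Gamma^{1/2}$. Then multiply each row belonging to a node $v$ by $\prod_u\Gamma_{uu}^n$, where $u$ ranges over the nodes within $n$ hops of $v$. Call the result $Y(w)$. Its entries vanish between nodes more than $n$ hops apart. The others are polynomials in nearby weights, with degrees and coefficients bounded in terms of $n,J,\Delta$. So $\|Y(w)\|$ is bounded whenever $\max_e|w_e|$ is. For the actual weights we have $1\le\Gamma_{uu}\le1+\Delta$, so the scalings do not change $\RR$, and
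\begin{equation}
\label{eq_step1}
n\RR(D_{S,T})\ge\RR(Y(e^{-\beta\ell})).
\end{equation}

\textit{Step 2: independent phases.} Let $\tau$ be an independent real variable whose characteristic function vanishes outside $(-h,h)$. Lemma \ref{lem_cont} on the half-plane gives $\RR(Y(e^{-\beta\ell}))\ge\RR(Y(e^{-(1+i\tau)\ell}))$.

Let $w'_e=e^{-\ell_e+i\phi_e}$, with independent uniform phases $\phi_e$. A diagonal entry of $(YY^*)^k$ at a node $v$ is a polynomial of bounded degree in the weights near $v$ and their conjugates. At $w=e^{-(1+i\tau)\ell}$, each monomial carries a phase $\exp(-i\tau\sum_em_e\ell_e)$. Take $r$ large in terms of $k,n,\Delta$. If $v$ is not $(r,h)$-resonant, this phase has mean zero unless $m=0$, exactly as for $w'$. By (B2), the expected normalized moments of $YY^*$ for the two choices of weights agree in the limit $N\to\infty$, $h\to0$. The test function used in Case (A) then gives
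\begin{equation}
\label{eq_step2}
\RR(Y(e^{-\beta\ell}))\ge\RR(Y(w')).
\end{equation}

\textit{Step 3: cutting the graph.} Partition the nodes into connected clusters of sizes between $n_0$ and $(\Delta+1)n_0$. To do so, repeatedly remove from a rooted spanning tree a minimal descendant subtree with at least $n_0$ nodes, and attach the remainder to an adjacent cluster. Multiply $w'_e$ by $e^{iz}$ on all edges between different clusters. For real $z$ this does not change the law of the weights. By Lemma \ref{lem_cont}, $\RR(Y(w'))$ is therefore at least the value of $\RR$ at $z=iR$, for every $R$.

As $R\to\infty$, these matrices converge in norm, uniformly in $N$, to $Y(w'')$. Here $w''$ equals $w'$ inside the clusters and zero between them. By \eqref{eq_facts},
\begin{equation}
\label{eq_step3}
\RR(Y(w'))\ge\RR(Y(w'')).
\end{equation}
The number of cut edges need not be small.

\textit{Step 4: finite clusters.} The matrix $Y(w'')$ has one diagonal block for each cluster $C$. Let $k_C$ be the smaller of the number of observed nodes and the number of active atoms in $C$. Both numbers have variance at most $J|C|/4$, so
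\[
\E k_C\ge|C|\min(p,\rho)-\sqrt{J|C|}.
\]
Consider a $k_C\times k_C$ submatrix of $[(e^{jt\Gamma^{-1}K})_{S,T_j}]_j$ within $C$. Its determinant is a power series in $t$ over the field $\C(w)$ of rational functions of the uncut weights. This series is nonzero. Indeed, give a spanning tree of $C$ the weights $\delta w_e$, with $w_e$ as in Lemma \ref{lem_tree}, and give the other edges weight zero. Replace $t$ by $t/\delta$ and let $\delta\to0$. Then $\Gamma\to I$, and we obtain the determinant of Lemma \ref{lem_tree}.

There are finitely many possible clusters with marked nodes and atoms. So the order of vanishing at $t=0$ is at most a number $\omega$ that depends on $n_0,J,\Delta$ but not on $n$. Up to nonzero row factors, the block of $Y$ represents multiplication by the matrix power series on vectors of polynomials modulo $t^n$. By the Smith normal form over $\C(w)[[t]]$, its rank is at least $nk_C-\omega$. So the block has a minor $F_C$ of order $(nk_C-\omega)_+$ that is a nonzero polynomial in the uncut weights. Up to renaming the variables, $F_C$ belongs to a finite list.

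A nonzero polynomial is nonzero almost everywhere on each torus $\{|w_e|=e^{-\ell_e}\}$. By Dini's theorem, $\E_\phi[\gamma/(\gamma+|F_C|)]\to0$ as $\gamma\downarrow0$, uniformly over lengths in $[0,R]$. The blocks have bounded size and norm. Hence $|F_C|\ge\gamma$ implies that at least $nk_C-\omega$ singular values of the block exceed some $\eta(\gamma)>0$. By (B1), the clusters near an edge longer than $R$ are negligible as $R\to\infty$. Summing over the at most $N/n_0$ clusters gives
\[
\RR(Y(w''))\ge n\big(\min(p,\rho)-\sqrt{J/n_0}\big)-\omega/n_0.
\]
Combine this with \eqref{eq_step1}--\eqref{eq_step3}, divide by $n$, and let $n\to\infty$ and then $n_0\to\infty$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm_main}}

We write $o_P$ for convergence in probability. The following lemma is proved in Appendix H.

\begin{lemma}
\label{lem_psi}
Under (A) or (B), if $\sigma=\sigma_N\to0$, then $\hat\psi-\psi=o_P(1)$ after relabeling.
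\end{lemma}

A Laplace variable of variance one is a standard normal variable times the square root of an independent standard exponential variable. So we may write $x_T=\Lambda g$, with $g$ standard normal and $\Lambda$ diagonal and independent of $g$. Deleting the columns with $\Lambda_{aa}\le\delta$ shows that, for every matrix $M$,
\begin{equation}
\label{eq_scale}
\rk_{\eta\delta}(M\Lambda)\ge\rk_\eta M-n_\delta,\qquad n_\delta\triangleq\#\{a\in T:\Lambda_{aa}\le\delta\}.
\end{equation}
The variable $n_\delta$ is binomial with mean at most $\rho\delta^2N$.

\begin{proof}[Proof of (i)]
It suffices to show that the error tends to zero along every subsequence with $\sigma_N\to0$. The error is uniformly integrable, because $\|\hat x\|^2\le k_N$ and $\E\|x\|^4=O(N^2)$. By Lemma \ref{lem_psi}, it then suffices to prove that $d\triangleq\hat x-x$ satisfies $\|d\|^2=o_P(N)$.

Let $\Phi$ consist of the rows $S$ of $\tilde D(\psi)$, so that $\|\Phi\|\le\sqrt J$. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Hence $\E\|\tilde D(\psi)-D\|_F^2=o(N)$, and by \eqref{eq_facts}, Theorem \ref{thm_rank} also holds for the submatrix $\Phi_T$. With probability tending to one, $x\in\mathcal X$. Its objective value in \eqref{eq_x} is $o_P(N)$, since $\E\|(\tilde D(\psi)-D)x\|^2=o(N)$ and $\|\tilde D(\hat\psi)-\tilde D(\psi)\|=o_P(1)$. The minimality of $\hat x$ then gives
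\begin{equation}
\label{eq_res}
\|\Phi d\|=o_P(\sqrt N).
\end{equation}

\textit{Step 1: most inactive atoms are far from the active span.} Let $F_c$ be the set of atoms outside $T$ whose column of $\Phi$ is within distance $c$ of the range of $\Phi_T$. Form $T^+$ by adding to $T$ each other atom independently with probability $q=(p-\rho)/(J-\rho)>0$. Then $T^+$ is distributed like $T$ with $\rho$ replaced by $p$.

Let $F=F_c\cap T^+$. Projecting the columns in $F$ onto the range of $\Phi_T$ changes $\Phi_{T^+}$ by at most $c\sqrt{|F|}$ in Frobenius norm, and leaves a matrix of rank at most $|T^+|-|F|$. By \eqref{eq_facts}, $\rk_{2c}\Phi_{T^+}\le|T^+|-\frac34|F|$. Since $\E|F|=q\,\E|F_c|$ and $\E|T^+|=pN$, Theorem \ref{thm_rank} gives
\begin{equation}
\label{eq_closed}
\lim_{c\to0}\limsup_N\frac1N\E|F_c|=0.
\end{equation}

\textit{Step 2: the support.} Fix $\gamma,\epsilon>0$. By \eqref{eq_closed} and Theorem \ref{thm_rank}, we can choose first $c$ and then $\eta$ so that, with $\kappa=c^2\gamma/(2J)$, the event
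\[
|F_c|\le\gamma N,\qquad\rk_\eta\Phi_T\ge k_N-\kappa N
\]
has probability at least $1-\epsilon$ for large $N$. This event does not involve the amplitudes. Assume that it holds, and let $T'$ be any set of atoms with $|T'|\le k_N$ and $|T'\setminus T|\ge2\gamma N$.

Let $P$ and $P'$ project onto the ranges of $\Phi_T$ and $\Phi_{T'}$. Let $P_\eta\preceq P$ project onto the left singular vectors of $\Phi_T$ with singular values above $\eta$. At least $\gamma N$ atoms of $T'$ lie outside $T\cup F_c$, so
\[
\tr P'-\tr PP'=\|(I-P)P'\|_F^2\ge\frac1J\|(I-P)\Phi_{T'}\|_F^2\ge2\kappa N.
\]
Since $\tr P'\le k_N$, it follows that
\[
\|(I-P')\Phi_T\|_F^2\ge\eta^2\tr\big((I-P')P_\eta\big)\ge\eta^2(\tr P_\eta-\tr PP')\ge\eta^2\kappa N.
\]
The matrix $(I-P')\Phi_T$ has at most $N$ rows and norm at most $\sqrt J$. So at least $\eta^2\kappa N/(2J)$ of its singular values exceed $\eta\sqrt{\kappa/2}$. By \eqref{eq_scale} with a small $\delta$, there are constants $\eta_1,\kappa_1>0$ such that, outside an event of vanishing probability,
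\[
\rk_{\eta_1}\big((I-P')\Phi_T\Lambda\big)\ge\kappa_1N\quad\text{for all such }T'.
\]

If $\rk_{\eta_1}M\ge m$, then $\mathbb P(\|Mg\|\le t)\le(et^2/(\eta_1^2m))^{m/2}$. This follows by multiplying the maximum of the $m$-dimensional Gaussian density by the volume of a ball. So for a small constant $t_0>0$, the probability over $g$ that $\|(I-P')\Phi x\|\le t_0\sqrt N$ is at most $4^{-JN}$. There are at most $2^{JN}$ sets $T'$, so with probability tending to one this occurs for none of them.

If $T'$ is the support $\hat T$ of $\hat x$, then $\|(I-P')\Phi x\|\le\|\Phi d\|=o_P(\sqrt N)$. Since $\gamma$ and $\epsilon$ were arbitrary,
\begin{equation}
\label{eq_supp}
|\hat T\setminus T|=o_P(N).
\end{equation}

\textit{Step 3: the amplitudes.} Fix $\eta>0$ and a singular value decomposition $\Phi_T=\sum_l\theta_lu_lv_l^T$. Put
\[
\Pi=\sum_{\theta_l>\eta}v_lv_l^T,\qquad R=\sum_{\theta_l>\eta}\theta_l^{-1}u_lv_l^T,\qquad f=\Phi^TRx_T.
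\]
Then $f_T=\Pi x_T$, and $\langle d,f\rangle=\langle\Phi d,Rx_T\rangle=o_P(N)$ by \eqref{eq_res}. Each entry of $f$ is a linear form in the amplitudes. Its coefficient vector is independent of them and has norm at most $\sqrt J/\eta$. Hence $\E\|f\|_4^4=O(N)$, and \eqref{eq_supp} gives
\[
\|f_{\hat T\setminus T}\|^2\le|\hat T\setminus T|^{1/2}\|f\|_4^2=o_P(N).
\]
Since $d$ is supported on $T\cup\hat T$, we obtain $\langle d_T,\Pi x_T\rangle=o_P(N)$, and so
\[
|\langle d,x\rangle|\le o_P(N)+\|d\|\,\|(I-\Pi)x_T\|.
\]
Here $\E\|(I-\Pi)x_T\|^2=\E(|T|-\rk_\eta\Phi_T)$. By Theorem \ref{thm_rank}, this is an arbitrarily small multiple of $N$ when $\eta$ is small and $N$ is large. Thus $\langle d,x\rangle=o_P(N)$. Finally $\|\hat x\|^2\le k_N=\|x\|^2+o_P(N)$, so
\[
\|d\|^2=\|\hat x\|^2-\|x\|^2-2\langle d,x\rangle=o_P(N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Reveal $\Lambda$ as well, and let $P$ project onto the kernel of $D_{S,T}\Lambda$. The data depend on $g$ only through $(I-P)g$, which is conditionally independent of $Pg$. Writing $D_T$ for the columns $T$ of $D$, every estimator therefore satisfies
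\begin{equation}
\label{eq_mmse}
\E\|\hat y-y\|^2\ge\E\|D_T\Lambda P\|_F^2.
\end{equation}
The rank of $I-P$ is at most $|S|$. By \eqref{eq_facts} and \eqref{eq_scale}, the right side is at least $\eta^2\delta^2\,\E(\rk_\eta D_T-n_\delta-|S|)$. Theorem \ref{thm_rank}, with all nodes observed, gives $\RR(D_T)=\min(1,\rho)>p$. Taking $\eta$ and $\delta$ small completes the proof.
\end{proof}

\section*{Appendix C: Proofs of Corollary \ref{cor_poly} and Proposition \ref{prop_floor}}

\begin{proof}[Proof of Corollary \ref{cor_poly}]
The function \eqref{eq_psi} is uniformly Lipschitz in $\psi'$ and its terms decay geometrically. It can therefore be minimized to within $1/N$ by truncating the sum and searching a grid of $O(N^{2J})$ points.

Take the partition for $\delta=\sigma^2/2$, and let $\tilde L$ keep only the diagonal blocks of $L$. Its spectrum lies in $[0,2]$, and $\E\|\tilde L-L\|_F^2\le\sigma^2N$. Restrict \eqref{eq_x} to vectors with entries in $N^{-1}\mathbb Z$. The objective and both constraints are sums over the parts. Each part has $N^{O(Jb)}$ candidates, and the partial sums of the constraints take polynomially many values. Dynamic programming thus finds the minimizer in polynomial time. Rounding $x$ toward zero keeps it in $\mathcal X$ and moves it by $o(1)$. So \eqref{eq_res} still holds, and minimality was used nowhere else.
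\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_floor}]
With probability at least $(\rho(1-p)/(eJ))^b$, the support of $f_i$ lies in $T$, the entries of $\Lambda$ on it are at least $1$, and the support of $Df_i$ misses $S$. For these indices $i$, the vectors $\Lambda^{-1}f_i$ are orthogonal, have norm at most $1$, and lie in the kernel of $D_{S,T}\Lambda$. Each contributes at least $c_0^2$ to the squared Frobenius norm in \eqref{eq_mmse}.
\end{proof}

\section*{Appendix D: Proof of Lemma \ref{lem_cont}}

\begin{proof}
Fix a compact set $\mathcal K\subset\Omega$ and a compact real box $\mathcal I\subset\Omega$. Choose an open polydisc that contains both and has closure in $\Omega$. We first show that
\begin{equation}
\label{eq_jensen}
\int_{\mathcal I}-\log|F(t)|\,dt\le-C\log|F(z)|\qquad(z\in\mathcal K)
\end{equation}
for every $F$ holomorphic on $\Omega$ with $|F|\le1$ on the polydisc, where $C$ does not depend on $F$.

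In one variable, the Poisson--Jensen formula writes $-\log|F|$ as a nonnegative harmonic function plus the sum of the Green functions $G(\cdot,a)$ of the disc over the zeros $a$ of $F$. Harnack's inequality gives \eqref{eq_jensen} for the harmonic part. It does the same for $G(\cdot,a)$ when $a$ lies outside a fixed smaller concentric disc whose interior contains $\mathcal K\cup\mathcal I$. For $a$ in that smaller disc, $\int_{\mathcal I}G(t,a)\,dt$ is bounded above and $G(z,a)$ is bounded below. In several variables, apply this to one coordinate at a time.

After rescaling, assume that $\|X_N\|\le1$ on the polydisc. Fix $\eta_0<1$ and a realization with $z_N\in\mathcal K$. Let $k=\rk_{\eta_0}X_N(z_N)$, let $U$ and $V$ contain the $k$ leading left and right singular vectors of $X_N(z_N)$, and put $F(z)=\det(U^*X_N(z)V)$. Then $|F(z_N)|\ge\eta_0^k$. Also $|F(t)|$ is at most the product of the $k$ largest singular values of $X_N(t)$. Thus $|F(t)|\le\eta^{(k-\rk_\eta X_N(t))_+}$ for $\eta<1$. Since $k=O(N)$, \eqref{eq_jensen} gives
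\[
\int_{\mathcal I}\frac{(k-\rk_\eta X_N(t))_+}{N}\,dt\le C'\,\frac{\log(1/\eta_0)}{\log(1/\eta)}.
\]
The integrand is uniformly bounded. So its integral over $\mathcal I$ against the density of $\zeta$ also tends to zero as $\eta\to0$, uniformly in $N$ and in the realization. Taking expectations,
\[
\RR(X(\zeta))\ge\liminf_N\frac1N\E\rk_{\eta_0}X_N(z_N)-C_0\Big(\sup_N\mathbb P(z_N\notin\mathcal K)+\mathbb P(\zeta\notin\mathcal I)\Big),
\]
where $C_0N$ bounds the number of rows. Let $\eta_0\to0$, and then enlarge $\mathcal K$ and $\mathcal I$.
\end{proof}

\section*{Appendix E: Proof of Lemma \ref{lem_disp}}

\begin{proof}
Cover $[0,2]$ by consecutive disjoint intervals $B$ of length $h$. Put $f_B=(V1_B(L))_{uv}$, so that $V_{uv}=\sum_Bf_B$. The expectation of $f_{B_1}f_{B_2}\bar f_{B_3}\bar f_{B_4}$ vanishes unless there are $\lambda_l\in B_l$ for which
\[
\delta_1=\lambda_1+\lambda_2-\lambda_3-\lambda_4\quad\text{and}\quad\delta_2=\lambda_1^2+\lambda_2^2-\lambda_3^2-\lambda_4^2
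\]
both have modulus at most $h^2$. In that case
\[
2|(\lambda_1-\lambda_3)(\lambda_1-\lambda_4)|=|\delta_2+\delta_1(\lambda_1-\lambda_2-\lambda_3-\lambda_4)|\le7h^2.
\]
So $\lambda_1$ is within $2h$ of one of $\lambda_3,\lambda_4$, and $\lambda_2$ is within $3h$ of the other. Each pair $(B_1,B_2)$ thus interacts with a bounded number of pairs $(B_3,B_4)$, and conversely. The arithmetic-geometric mean inequality gives $\E|V_{uv}|^4\le C\,\E(\sum_B|f_B|^2)^2$.

By Cauchy--Schwarz, $\sum_B|f_B|^2\le\sum_B\nu_u(B)\nu_v(B)\le\max_B\nu_v(B)$. Since $V$ is unitary, $\sum_u\sum_B|f_B|^2=1$. Summing over $u$ proves the lemma.
\end{proof}

\section*{Appendix F: Proof of Lemma \ref{lem_word}}

\begin{proof}
Let $\epsilon_m\le1$ be the supremum of the $L^2$ norms of the entries of all admissible products with at most $m$ diagonal factors. Then $\epsilon_0\le\gamma$, and it suffices to show that $\epsilon_m^2\le2m\,\epsilon_{m-1}$.

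Write $H=V_0A_1H'$ for the product. A superscript $(a)$ means that the $a$-th diagonal entry of every $A_l$ is set to zero. The resulting product is again admissible, and it is independent of the removed entries. Telescoping gives
\begin{equation}
\label{eq_tel}
H_{uv}-H^{(a)}_{uv}=\sum_{l=1}^m(V_0A_1\cdots V_{l-1})^{(a)}_{ua}\,(A_l)_{aa}\,(V_lA_{l+1}\cdots V_m)_{av},
\end{equation}
and similarly for $H'$. Since $(A_1)_{aa}$ is centered,
\[
\E|H_{uv}|^2=\sum_a(V_0)_{ua}\,\E\Big[(A_1)_{aa}\Big(H'_{av}\overline{H_{uv}}-H'^{(a)}_{av}\overline{H^{(a)}_{uv}}\Big)\Big].
\]
The inner difference has modulus at most $|H'_{av}|\,|H_{uv}-H^{(a)}_{uv}|+|H'_{av}-H'^{(a)}_{av}|$. By \eqref{eq_tel}, this is at most a sum of $2m$ terms of the form $|f_a||f'_a|$. In each term, $f_a$ is an entry of a shorter product with superscript $(a)$, so $\E|f_a|^2\le\epsilon_{m-1}^2$. The vector $(f'_a)_a$ is a column of a matrix of norm at most $1$. By Cauchy--Schwarz, each term contributes at most
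\[
\E\Big(\sum_a|(V_0)_{ua}|^2|f_a|^2\Big)^{1/2}\le\epsilon_{m-1}.\qedhere
\]
\end{proof}

\section*{Appendix G: Proof of Lemma \ref{lem_tree}}

\begin{proof}
Let the tree have $m$ nodes; the case $m=1$ is trivial. Let $U$ be an orthogonal eigenvector matrix of $K$, with eigenvalues $\lambda_l$. We prove two statements by induction on $m\ge2$:
\begin{enumerate}
\item[(a)] The polynomial $\chi(\lambda)=\det(\lambda I-K)/\lambda$ has simple roots, and its Galois group over $\mathbb Q(w)$ is the full symmetric group on its $m-1$ roots.
\item[(b)] All minors of $U$ are nonzero.
\end{enumerate}

First, (a) implies (b). The eigenvalue $0$ is simple because the tree is connected. For a set $B$ of eigenvalues with $|B|=|S|$, the number $(\det U_{S,B})^2$ is the principal minor on $S$ of the spectral projector
\[
\sum_{l\in B}\ \prod_{l'\ne l}\frac{K-\lambda_{l'}I}{\lambda_l-\lambda_{l'}}.
\]
By Galois conjugation, whether this minor vanishes depends only on $S$ and on whether $B$ contains the eigenvalue $0$. By Cauchy--Binet, the sum of $(\det U_{S,B})^2$ over all $B$ is $1$. The sum over those $B$ that omit $0$ is $\det(I-\frac1m\mathbf1\mathbf1^T)_{S,S}=1-|S|/m$. For $0<|S|<m$, both classes of sets therefore have nonzero minors.

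Statement (a) is clear for $m=2$. For $m>2$, remove a leaf that is attached to a node $v$ with weight $w_0$. Let $f$ be the characteristic polynomial of the Laplacian of the smaller tree, and let $f_v$ be that of the same matrix without row and column $v$. The determinant formula for a rank-one update gives
\[
\chi=f-w_0\,(f_v+f/\lambda).
\]
At a root $\lambda_*$ of $f$ with unit eigenvector $u$, we have $f_v(\lambda_*)=f'(\lambda_*)u_v^2$. So $f_v+f/\lambda$ takes the value $f'(\lambda_*)u_v^2$ if $\lambda_*\ne0$, and $f'(0)(u_v^2+1)$ if $\lambda_*=0$. By induction these values are nonzero. Thus $\chi$ is linear in $w_0$ with coprime coefficients. It is irreducible by Gauss's lemma, so its roots are simple and its Galois group is transitive.

The Galois group of a separable specialization of a monic polynomial embeds, as a permutation group, in that of the polynomial \cite[Section 8.10]{vdW}. Setting $w_0=0$ gives $f$. So the group of $\chi$ contains all permutations that fix one particular root. Together with transitivity, this proves (a).

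Finally, the Cauchy--Binet and Laplace expansions write the determinant in the lemma as
\[
\sum_{B_1,\dots,B_J}\pm\det U_{S,B_1\cup\dots\cup B_J}\ \prod_j\det U_{T_j,B_j}\ \exp\Big(t\sum_jj\sum_{l\in B_j}\lambda_l\Big),
\]
where the sets $B_j$ are disjoint and $|B_j|=|T_j|$. By (b), every coefficient is nonzero. Since the eigenvalues are distinct, the exponent has a unique maximizer: $B_J$ takes the largest eigenvalues, $B_{J-1}$ the next largest, and so on. That term dominates for large $t$.
\end{proof}

\section*{Appendix H: Proof of Lemma \ref{lem_psi}}

\begin{proof}
We first show that $\mathcal E(\psi)=o_P(1)$. Condition on the graph and on $\psi$, and suppose that $\xi=0$. A quadratic form of bounded operator norm, in $O(N)$ independent variables with bounded fourth moments, has variance $O(N)$. Since $\|M_k\|\le2$, this applies to $\bar y^TM_k\bar y$ as a form in $x$, given $S$. Its conditional mean is $\tr(Q_0M_kQ_0\Sigma_\psi(L))$. This is a form in the diagonal of $Q_0$, whose matrix is the entrywise product of $M_k$ and $\Sigma_\psi(L)$ and so has bounded norm. Its mean is $p^2\tr((L/2)^k\Sigma_\psi(L))$. The noise changes $\bar y^TM_k\bar y$ by at most $4\|y\|\|\xi\|+2\|\xi\|^2$. These bounds are uniform in $k$, so $\E\,\mathcal E(\psi)=O(N^{-1/2}+\sigma)$.

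Fix $\epsilon>0$. For a probability measure $\nu$ on $[0,2]$, let
\[
\Xi(\nu)=\min\ \sum_{k\ge0}2^{-k}\Big|\int(\lambda/2)^k(\Sigma_{\psi_1}-\Sigma_{\psi_2})\,d\nu\Big|,
\]
where the minimum is over $\psi_1,\psi_2\in\Theta^J$ that are at least $\epsilon$ apart under every relabeling. By compactness, $\Xi$ is continuous.

If $\nu$ has infinite support, then $\Xi(\nu)>0$. Otherwise $\Sigma_{\psi_1}=\Sigma_{\psi_2}$ on the support for some such pair, and hence on $\R$ by analyticity. Distinct Gaussians are linearly independent, as their decay at $+\infty$ shows. So $\psi_1$ would be a relabeling of $\psi_2$.

If $\hat\psi$ is $\epsilon$-far from every relabeling of $\psi$, then $\Xi(\bar\nu)\le2\mathcal E(\psi)+1/N=o_P(1)$. It thus remains to show that every subsequential limit in law of $\bar\nu$ almost surely has infinite support. Under (A) the limit has no atoms, because $\bar\nu=\frac1N\sum_v\nu_v$.

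Under (B), let $q$ be a monic real polynomial of degree $n$. For large $N$, each node $v$ has a node $u$ exactly $n$ hops away. Then $q(L)_{uv}=(L^n)_{uv}$ is a sum over shortest paths of terms of one sign. If no edge within $n$ hops of $v$ is longer than $R$, its modulus is at least $(e^{-\beta R}/(1+\Delta))^n$. By (B1), with probability close to one when $R$ is large, this holds for at least half of the nodes, and then
\[
\inf_q\int q^2\,d\bar\nu\ge\tfrac12\big(e^{-\beta R}/(1+\Delta)\big)^{2n}.
\]
The left side is upper semicontinuous in the measure, so it is almost surely positive in the limit. The limit is therefore not supported on $n$ points, for any $n$.
\end{proof}

\end{document}
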